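# POLITEX without Mixing: Tight Regret Bounds under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze POLITEX in continuing RL problems whose mixing time may be arbitrarily large or infinite. We keep only a finite-time form of feature excitation: a linear function that separates two actions by $g$ must have variance at least $\sigma g^2$ over the next $m$ steps. We also assume that the action-value functions of feature-based policies are within $\varepsilon$ of combinations of bounded features, with weights of $\ell_1$ norm at most $W$. With a new value estimator, the regret is

$$\tilde O\Big(\sqrt{m/\sigma}\,(WT)^{3/4}+\varepsilon T/\sqrt\sigma\Big),$$

where the numbers of features and actions enter only through logarithms. We prove a lower bound for all algorithms that matches in each of the five parameters. Thus the exponent $3/4$, which turned out to be improvable under the original assumptions of POLITEX, is the minimax exponent here. If every feature direction is excited, the same estimator replaces the first term by one of order $\sqrt T$. This removes the mixing assumption from the best known rate for this family of algorithms.

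## 1. Introduction

We consider model-free learning in average-cost Markov decision processes (MDPs) with linear value function approximation. The POLITEX algorithm of Abbasi-Yadkori et al. (2019a) runs exponential weights in every state, using estimated action values as losses. Its $T^{3/4}$ regret bound rests on two conditions: every policy mixes quickly, and every policy excites the features in its stationary distribution. Later work improved the rate to $\sqrt T$ and kept both conditions.

The second condition was modeled on persistent excitation in adaptive control. In control, however, excitation is a property of finite windows of time, and it involves no stationary distribution. A system can fluctuate in every window and still remember its initial state for a very long time. This suggests the following question: *Can POLITEX learn from excitation alone, with no mixing, and what is the best possible regret if it can?*

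We show that it can. For bounded features and $\ell_1$-bounded weights, Theorems 5.2 and 6.1 identify the dimension-free minimax regret, up to logarithmic factors, as

$$\min\Big\{T,\ \sqrt{m/\sigma}\,(WT)^{3/4}+\varepsilon T/\sqrt\sigma\Big\}.$$

The upper bound holds with high probability against any reference policy, and the algorithm runs in polynomial time. A linear function needs to be excited only to the extent that it distinguishes actions. Features that describe the state may change arbitrarily slowly, and no eigenvalue of the feature covariance needs to be bounded below. When the eigenvalues are bounded below, Theorem 5.3 gives a $\sqrt T$ rate, again without mixing.

The original analysis obtains $T^{3/4}$ from value estimates whose error after $\tau$ steps is $O(\tau^{-1/2})$. We guarantee only a constant bound on the variance of our estimates. Their *bias* is $O(\tau^{-1/2})$, and the summation over phases in POLITEX averages out the noise. Each estimate is a weighted sum of observed costs, with weights chosen online so that none of them depends on the future.

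### 1.1. Related work

**POLITEX and its successors:** Under uniform mixing and uniformly excited features, Hao et al. (2021) obtained $\tilde O(T^{2/3})$ regret. Wei et al. (2021) obtained $\tilde O(\sqrt T)$ expected regret with MDP-EXP2, and Lazić et al. (2021) proved that rate with high probability. Abbasi-Yadkori et al. (2019b) require excitation from only one exploration policy. All of these bounds grow polynomially with the mixing time and with the inverse of the smallest eigenvalue of a feature second-moment matrix.

**Learning without mixing:** For linear MDPs, optimistic algorithms attain $\tilde O(\sqrt T)$ regret given only a bounded optimal span (Wei et al., 2021; Hong et al., 2024). They need linear transitions, and their bounds are polynomial in the dimension. Finite-window excitation is classical in adaptive control (Narendra & Annaswamy, 1987; Guo, 1994), and Simchowitz et al. (2018) use a related condition in place of mixing for linear system identification.

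**Value function estimation:** Ollivier (2018) relates temporal difference learning to a Dirichlet seminorm that controls advantage errors. Finite-time bounds on Markov data, such as those of Liu & Olshevsky (2021) and Lee & Orabona (2026), involve the mixing time. Our estimator draws on three existing ideas: weights that approximately balance features (Athey et al., 2018), predictable weights that preserve a martingale structure (Deshpande et al., 2018), and potential-based approachability (Blackwell, 1956; Cesa-Bianchi & Lugosi, 2006). Its Euclidean case is closely related to reverse experience replay, which Agarwal et al. (2022) analyze under mixing.

**Lower bounds:** Hao et al. (2020) show that the dimension-free regret of sparse linear bandits with a well-conditioned exploration distribution is of order $T^{2/3}$. Lattimore et al. (2020) study the amplification of approximation error. Our construction combines the hidden arm of Auer et al. (2002) and the two-state chain of Jaksch et al. (2010) with slowly changing bits, which excite the features while revealing very little.

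## 2. Problem definition and background

### 2.1. Definitions and notation

We write $[n]=\{1,\dots,n\}$, and $\|X\|_{L^2}=(\mathbf E X^2)^{1/2}$ for a random variable $X$. The letter $C$ denotes universal constants. We fix $p\in[2,\infty]$ and let $p'$ be its conjugate exponent. The cases of main interest are $p=\infty$ and $p=2$.

### 2.2. Problem definition

An MDP consists of a finite state space $\mathcal X$, actions $[A]$ with $A\ge2$, an unknown cost function $c$ with values in $[0,1]$, and an unknown transition kernel $P$. The learner follows a single trajectory $z_t=(x_t,a_t)$ and observes $c_t=c(z_t)$. Let $(z_t^*)$ be generated by a fixed reference policy, which may depend on its own history. The regret is

$$\mathfrak R_T=\sum_{t=1}^T c_t-\mathbf E\sum_{t=1}^T c(z_t^*).$$

For a stationary policy $\pi$, let $H_\pi(x',a'|x,a)=P(x'|x,a)\pi(a'|x')$. For a state distribution $\mu$, let $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a|x)$.

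### 2.3. Value functions and features

The learner is given features $\psi(x,a)\in\mathbb R^d$ with $\|\psi(x,a)\|_p\le1$. We write $\Psi u$ for the function $z\mapsto\psi(z)^\top u$, and set

$$v(x,a)=\psi(x,a)-\psi(x,1).$$

Let $\Pi$ be the set of stationary policies for which $\pi(\cdot|x)$ depends on $x$ only through $(v(x,a))_{a\in[A]}$. It contains every Boltzmann policy over a linear function. Our assumptions concern only $\Pi$, and have parameters $W\ge1$, $\varepsilon\in[0,1]$, $\sigma\in(0,1]$ and an integer $m\ge2$.

**Assumption B1** ***(Approximately linear values)*** For each $\pi\in\Pi$ there are a scalar $\lambda_\pi$, a function $Q_\pi$ and a vector $w_\pi$ such that

$$Q_\pi=c-\lambda_\pi\mathbf 1+H_\pi Q_\pi,\qquad \|Q_\pi-\Psi w_\pi\|_\infty\le\varepsilon,\qquad\|w_\pi\|_{p'}\le W. \tag{1}$$

It follows that $\lambda_\pi\in[0,1]$ and $\|Q_\pi\|_\infty\le2W$. With $p=\infty$, the assumption covers value functions in the convex hull of any $d$ functions bounded by $W$.

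Start at $x_1=x$, follow $\pi$, and draw $U$ uniformly from $[m]$, independently of the trajectory. We denote the variance of $f(z_U)$ by $\mathrm{Var}_{\pi,x}(f)$. We call a vector $v$ *$\Gamma$-covered* if

$$|u^\top v|\le\Gamma\sqrt{\mathrm{Var}_{\pi,x}(\Psi u)}\qquad\text{for all }u\in\mathbb R^d,\ \pi\in\Pi,\ x\in\mathcal X.$$

**Assumption B2** ***(Persistently excited action gaps)*** Every difference $\psi(x,a)-\psi(x,a')$ is $\sigma^{-1/2}$-covered.

The following stronger condition implies B2 with $\sigma/4$ in place of $\sigma$. We assume it only in Section 5.3.

**Assumption B3** ***(Persistently excited features)*** We have $p=2$, and $\mathrm{Var}_{\pi,x}(\Psi u)\ge\sigma\|u\|_2^2$ for all $u$, $x$ and $\pi\in\Pi$.

Even B3 follows from the usual pair of conditions. Suppose that the law of $z_t$ is within total variation distance $e^{-(t-1)/\kappa}$ of the stationary distribution, and that the stationary covariance of $\psi$ is at least $\sigma_0I$. These properties follow from Assumptions A2 and A4 of Abbasi-Yadkori et al. (2019a), the latter applied to the features augmented with a constant. For a unit vector $u$ and $b\in[-1,1]$, we then have

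$$\mathbf E(u^\top\psi(z_t)-b)^2\ge\sigma_0-4e^{-(t-1)/\kappa}.$$

Hence B3 holds with $m=2\lceil\kappa\log(8/\sigma_0)\rceil$ and $\sigma=\sigma_0/4$.

## 3. The algorithm

A Boltzmann policy is unchanged when a function of the state is added to its argument. It is therefore enough to estimate the gaps

$$G_i(x,a)=Q_{\pi_i}(x,a)-Q_{\pi_i}(x,1).$$

**Algorithm 1** POLITEX with clipped gap estimates

> **Input:** phase length $\tau$, learning rate $\eta$
>
> **for** $i=1,2,\dots$ **do**
> 1. Set $\pi_i(a|x)\propto\exp\big(-\eta\sum_{j<i}\widehat Q_j(x,a)\big)$.
> 2. Follow $\pi_i$ for $\tau$ steps and form an estimate $\widehat G_i$ of $G_i$.
> 3. Let $\widehat Q_i$ be $\widehat G_i$ clipped to $[-1/\eta,1/\eta]$.

Our estimate $\widehat G_i(x,a)$, defined in Section 5.1, depends on $(x,a)$ only through $v(x,a)$. Consequently every $\pi_i$ belongs to $\Pi$. The estimates are computed on demand from stored data, in $O(AdT)$ arithmetic operations per step.

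## 4. The regret of POLITEX: General results

Suppose that $\tau\le T$, and let $E=\lfloor T/\tau\rfloor$. Abbreviate $Q_{\pi_i}$ and $\lambda_{\pi_i}$ to $Q_i$ and $\lambda_i$, and put $V_i(x)=\sum_a\pi_i(a|x)Q_i(x,a)$. Let $B\ge1$ be a constant with $\|Q_i\|_\infty\le B$ for all $i$. Let $\nu^*$ be the average of the laws of $z_1^*,\dots,z_{E\tau}^*$, and let $\mu^*$ be its state marginal.

We begin with a finite-time version of the reduction of Even-Dar et al. (2009).

**Lemma 4.1.** *There are martingale differences $\zeta_t$ with $|\zeta_t|\le3B$ such that*

$$\mathfrak R_T\le\tau\sum_{i=1}^E\langle\mu^*\otimes\pi_i-\nu^*,Q_i\rangle+\sum_{t=1}^{E\tau}\zeta_t+J+2B+\tau,$$

*where $J=\sum_{i=1}^E\big(V_i(x_{(i-1)\tau+1})-V_i(x_{i\tau+1})\big)$.*

*Proof.* The steps after time $E\tau$ contribute at most $\tau$. For $t$ in phase $i$, set

$$\zeta_t=c_t-\lambda_i+V_i(x_{t+1})-V_i(x_t).$$

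By (1), this has mean zero given the history up to $x_t$. Summing gives $\sum_{t\le E\tau}c_t=\tau\sum_i\lambda_i+\sum_t\zeta_t+J$.

Let $\mu^+$ be the average of the laws of $x_2^*,\dots,x^*_{E\tau+1}$. Again by (1),

$$\lambda_i-\langle\nu^*,c\rangle=\langle\nu^*,H_{\pi_i}Q_i-Q_i\rangle=\langle\mu^+\otimes\pi_i-\nu^*,Q_i\rangle.$$

Since $\|\mu^+-\mu^*\|_1\le2/(E\tau)$, replacing $\mu^+$ by $\mu^*$ costs at most $2B$ in total. ∎

The next result requires only small bias and a bounded second moment from the estimates. Let $\mathbf E_i$ denote expectation given the history at the start of phase $i$.

**Theorem 4.2.** *Suppose that for all $i,x,a$,*

$$|\mathbf E_i\widehat G_i(x,a)-G_i(x,a)|\le b,\qquad\mathbf E_i\widehat G_i(x,a)^2\le s^2.$$

*Fix $\delta\in(0,1)$, and let $\Lambda=\log(2A/\delta)$ and $\eta=\sqrt{\Lambda/E}/s$. With probability at least $1-\delta$, Algorithm 1 satisfies*

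$$\mathfrak R_T\le2Tb+9s\sqrt{T\tau\Lambda}+3B\sqrt{2T\Lambda}+2B(E+1)+\tau.$$

*Proof.* Define

$$X_i=\langle\mu^*\otimes\pi_i-\nu^*,\widehat Q_i\rangle-\eta\langle\mu^*\otimes\pi_i,\widehat Q_i^2\rangle.$$

We use the inequality $e^{-u}\le1-u+u^2$, valid for $|u|\le1$. Applied to the increments of $\log\sum_a\exp(-\eta\sum_{j\le i}\widehat Q_j(x,a))$, it gives the standard second-order bound for exponential weights: for all $x$ and $a^*$,

$$\sum_i\Big(\sum_a\pi_i(a|x)\big(\widehat Q_i(x,a)-\eta\widehat Q_i(x,a)^2\big)-\widehat Q_i(x,a^*)\Big)\le\frac{\log A}\eta .$$

Averaging over $(x,a^*)\sim\nu^*$ gives $\sum_iX_i\le(\log A)/\eta$.

Clipping changes $\widehat G_i$ by at most $\eta\widehat G_i^2$. The measures $\mu^*\otimes\pi_i$ and $\nu^*$ have the same state marginal, so

$$\langle\mu^*\otimes\pi_i-\nu^*,Q_i\rangle=\langle\mu^*\otimes\pi_i-\nu^*,G_i\rangle\le\mathbf E_iX_i+2b+3\eta s^2.$$

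Next, $|X_i|\le2\langle\mu^*\otimes\pi_i,|\widehat Q_i|\rangle+\langle\nu^*,|\widehat Q_i|\rangle$. Hence $|X_i|\le3/\eta$ and $\mathbf E_iX_i^2\le9s^2$, and so

$$\mathbf E_ie^{-\eta X_i/3}\le\exp\big(-\eta\mathbf E_iX_i/3+\eta^2s^2\big).$$

By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta/2$,

$$\sum_i(\mathbf E_iX_i-X_i)\le3\log(2/\delta)/\eta+3E\eta s^2.$$

On this event, the first sum in Lemma 4.1 is at most

$$2Eb+3\Lambda/\eta+6E\eta s^2=2Eb+9s\sqrt{E\Lambda}.$$

To finish, use $J\le2BE$ and apply Azuma's inequality to $\sum_t\zeta_t$. ∎

## 5. POLITEX with balanced value estimates

### 5.1. The balancing algorithm

Fix $\pi\in\Pi$ and a query vector $v$. We wish to estimate $v^\top w_\pi$ from a block $z_1,\dots,z_{2n+1}$ generated by $\pi$. Write $\psi_t=\psi(z_t)$.

Consider weights $Z_1,\dots,Z_{2n}$ that sum to zero, and put $Z_0=Z_{2n+1}=0$. Define the *jumps* and the *residual* by

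$$D_t=Z_t-Z_{t-1},\qquad v'=v-\sum_{t=1}^{2n+1}D_t\psi_t.$$

Let $\xi_t=Q_\pi(z_{t+1})-(H_\pi Q_\pi)(z_t)$. By (1), we have $c_t=\lambda_\pi+Q_\pi(z_t)-Q_\pi(z_{t+1})+\xi_t$. Summation by parts gives

$$\sum_{t=1}^{2n}Z_tc_t=v^\top w_\pi-v'^\top w_\pi+\sum_{t=1}^{2n+1}D_t\,(Q_\pi-\Psi w_\pi)(z_t)+M, \tag{2}$$

where $M=\sum_tZ_t\xi_t$. If each $Z_t$ is determined by $z_1,\dots,z_t$ and independent randomness, then $\mathbf EM=0$. We therefore seek weights of this kind with a small residual and small jumps.

Let

$$\bar p=\min\{p,\,2+\log(d+1)\},\qquad\ell=8\bar p,\qquad\Phi(y)=\tfrac12\|y\|_{\bar p}^2\quad(y\in\mathbb R^{d+1}).$$

Thus $\ell=16$ when $p=2$, and $\ell=O(\log(2d))$ for every $p$. Let $\phi_t=(\psi_t,1)$ and $n=Km$. For $k\in[K]$, draw $t_k$ uniformly from $\{(k-1)m+1,\dots,km\}$, independently of everything else. The same times are used for all queries on a block.

**Algorithm 2** BALANCE

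> **Input:** query $v$, a block of length $2n+1$, times $t_1,\dots,t_K$
>
> Set $y_0=0$. For $k=1,\dots,K$, compute
> $$\tilde y_k=y_{k-1}+(v,0)/K,\qquad\alpha_k=\langle\nabla\Phi(\tilde y_k),\phi_{t_k}\rangle/\ell,\qquad y_k=\tilde y_k-\alpha_k\phi_{t_k}.$$
> For $t\le n$, set $Z_t=\sum_{k:\,t_k\le t}\alpha_k$. Let $\bar Z=\frac1n\sum_{t\le n}Z_t$.
>
> For $n<t\le2n$, set $Z_t=-\bar Z$.
>
> **Return** $\sum_{t\le2n}Z_tc_t$.

The query is fed in gradually. The first $d$ coordinates of $y_k$ hold the part of it not yet matched by observed features, and the last coordinate is the negative of the current weight. One potential therefore controls both the bias and the variance. The second half of the block cancels the unknown average cost.

**Lemma 5.1.** *Let $v$ be $\Gamma$-covered, and put $\rho=\Gamma\sqrt{2\ell/K}$. For any $\pi\in\Pi$ and any initial state,*

$$\max_t\|Z_t\|_{L^2}\le\sqrt2\rho,\qquad\big\|\,\|v'\|_p\big\|_{L^2}\le5\rho,\qquad\Big\|\sum_t|D_t|\Big\|_{L^2}\le2\Gamma+4\rho. \tag{3}$$

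*If (1) holds and $\|Q_\pi\|_\infty\le B$, then also*

$$\mathbf EM^2\le8Bn\rho^2+2B^2(2\Gamma\rho+5\rho^2),\qquad|v^\top w_\pi|\le\Gamma\big(\varepsilon+\sqrt{2Bm}\big). \tag{4}$$

The proof is in Appendix A.

### 5.2. POLITEX with BALANCE

We use one block per phase and let $\widehat G_i(x,a)$ be the output of BALANCE on $v(x,a)$. We choose

$$K=\lceil\sqrt{WT}/m\rceil,\qquad\tau=2Km+1,\qquad s=30\sqrt{\ell Wm/\sigma},$$

and set $\eta$ as in Theorem 4.2. These choices do not involve $\varepsilon$.

**Theorem 5.2.** *Under Assumptions B1 and B2, for any reference policy, with probability at least $1-\delta$,*

$$\mathfrak R_T\le C\sqrt{\frac{m\,\ell\log(2A/\delta)}\sigma}\;(WT)^{3/4}+\frac{8\varepsilon T}{\sqrt\sigma}.$$

The proof, in Appendix B, combines Lemma 5.1 with Theorem 4.2. Taking $\delta=1/(2T)$ gives the corresponding bound in expectation.

### 5.3. When all features are excited

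Under B3 the residual $v'$ is itself covered, so it can serve as the query for a further block. Repeating this makes the residual decay geometrically, and phases of logarithmic length suffice.

Let $K=\lceil200\ell/\sigma\rceil$, and let each phase consist of $N=\lceil\log_2T\rceil$ blocks. Given $v_0=v$, run BALANCE on block $j$ with query $v_{j-1}$, and call its residual $v_j$. For $p=2$ every step is linear in the query, so the sum of the $N$ outputs equals $v^\top\widehat w_i$ for some vector $\widehat w_i$. We run POLITEX with $\widehat Q_i=\Psi\widehat w_i$, without clipping, and with $\eta=\sqrt{\tau\log A/(Tdn^2)}$.

**Theorem 5.3.** *Let $T\ge2$. Under Assumption B3, and Assumption B1 with any $W$, this algorithm satisfies*

$$\mathbf E\mathfrak R_T\le C\sqrt{d\,(m/\sigma)^3\,T\log T\log A}+\frac{C\varepsilon T}{\sqrt\sigma}.$$

The proof is in Appendix C. We have not optimized the polynomial factors in this bound.

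## 6. Lower bounds

We now show that Theorem 5.2 is tight for $p=\infty$. The learner in this section is arbitrary, and need not use policies in $\Pi$.

**Theorem 6.1.** *Let $p=\infty$, $W\ge1$, $m\ge2$, $\sigma\in(0,1]$, $\varepsilon\in[0,1]$ and $T\ge4W$. There are known features and costs, with $A\le4T$ and $d=A+1$, such that for every algorithm some transition kernel satisfies B1 and B2 and gives*

$$\mathbf E\mathfrak R_T\ge\frac1{300}\min\Big\{T,\ \sqrt{m/\sigma}\,(WT)^{3/4}+\frac{\varepsilon T}{\sqrt\sigma}\Big\}$$

*against a reference policy that always plays the same action.*

The state is $x=(r,\omega)\in\{0,1\}\times\{\pm1\}^A$, and the cost is $r$. Initially $r=0$ and $\omega$ is uniform. The construction has parameters $q,h\in(0,1]$, $\beta>0$ and $\theta,\Delta\in[0,1/8]$. In the MDP $\mathcal M_j$, for $j\in[A]$, the two components make independent transitions given the current state and the action $a$:

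- With probability $q$, the vector $\omega$ is redrawn uniformly. Otherwise it is unchanged.
- With probability $h$, the bit $r$ is redrawn from the Bernoulli distribution with mean $\frac12+\theta\omega_j-\Delta\mathbb I\{a=j\}$. Otherwise it is unchanged.

The features do not depend on $j$. They are positive multiples of

$$f_0=2r-1,\qquad f_k=\beta\omega_k-\Delta\mathbb I\{a=k\}\quad(k\in[A]).$$

Action $j$ is better than the others by $\Delta$, and the bit $\omega_j$ excites the corresponding feature. For that feature to represent the value function exactly, $\omega_j$ needs to shift the cost by only $\theta=q\beta$. When $\beta,m,\sigma,h$ are constants, excitation requires $q\gtrsim\Delta^2$. The cost signal is then of order $\Delta^2$, and detecting it takes of order $\Delta^{-4}$ steps. The following lemma, proved in Appendix D, makes this precise.

**Lemma 6.2.** *Suppose that $A\ge4$ and*

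$$\Delta\le\frac\beta6\sqrt{\frac{\min\{1,qm\}}\sigma},\qquad hT\Big(\theta^2+\frac{\Delta^2}A\Big)\le\frac1{48},\qquad hT\ge4.$$

*Then:*

1. *In $\mathcal M_j$, every $\pi\in\Pi$ has a solution $Q_\pi$ of the Bellman equation with $\|Q_\pi-f_0/(2h)-f_j\|_\infty=|\beta-\theta/q|$.*
2. *Every $\mathcal M_j$ satisfies B2.*
3. *Every algorithm has $\mathbf E\mathfrak R_T\ge\Delta T/4$ in some $\mathcal M_j$, against the policy that always plays $j$.*

*Proof of Theorem 6.1.* Use the features $f_0$ and $f_k/(\beta+\Delta)$, which are bounded by one. Set

$$h=\frac1W,\qquad\Delta=\min\Big\{\frac18,\ \frac\beta6\sqrt{\frac{\min\{1,qm\}}\sigma}\Big\},\qquad A=\max\Big\{4,\Big\lceil\frac{256\Delta^2T}W\Big\rceil\Big\}.$$

Then $A\le4T$, $hT\ge4$ and $hT\Delta^2/A\le1/256$. Whenever $\beta\le W/4$, the weights in part 1 of Lemma 6.2 have $\ell_1$ norm $W/2+\beta+\Delta\le W$.

First take $\beta=W/4$, $q=1/(2\sqrt{WT})$ and $\theta=q\beta=\frac18\sqrt{W/T}$. The approximation error is zero, and $hT\theta^2=1/64$. Since $1/64+1/256<1/48$, the lemma applies, with

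$$\Delta T\ge\tfrac1{34}\min\big\{T,\sqrt{m/\sigma}\,(WT)^{3/4}\big\}.$$

Next, if $\varepsilon>0$, take $\beta=\varepsilon/4$, $q=1$ and $\theta=0$. The approximation error is $\varepsilon/4$. The lemma applies again, with

$$\Delta T\ge\tfrac1{24}\min\{T,\varepsilon T/\sqrt\sigma\}.$$

Choosing the construction with the larger $\Delta$ proves the claim. ∎

For $W=\sigma=1$, $m=2$ and $\varepsilon=0$, the construction has only $O(\sqrt T)$ actions and features. Any two next-state distributions share mass at least $q/2$, so it is uniformly mixing with $\kappa=4\sqrt T$. Consequently, a bound of the form $\kappa^\gamma\sqrt T\,\mathrm{polylog}(dAT)$ under B1, B2 and uniform mixing must have $\gamma\ge1/2$, even though the value functions in (1) are bounded by a constant.

A dimension-free $\sqrt T$ bound is also impossible under Euclidean normalization.

**Corollary 6.3.** *Let $p=2$, $W=\sigma=1$, $m=2$, $\varepsilon=0$ and $T\ge4$. Every algorithm has $\mathbf E\mathfrak R_T\ge T^{2/3}/192$ in some MDP satisfying B1 and B2.*

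*Proof.* Apply Lemma 6.2 with

$$h=1,\quad q=T^{-1/3},\quad\beta=T^{-1/6}/8,\quad\theta=q\beta,\quad\Delta=T^{-1/3}/48,\quad A=\lceil4T^{1/3}\rceil.$$

The features $f_0/\sqrt2$ and $f_k/(\sqrt{2A}(\beta+\Delta))$ form a vector of Euclidean norm at most one. The squared norm of the weights is $\frac12+2A(\beta+\Delta)^2\le\frac12+10(7/48)^2<1$. ∎

## 7. Discussion and future work

**The role of excitation:** POLITEX does not need to mix in order to learn. Without mixing, its rate depends on what is excited. Excitation of all feature directions permits $\sqrt T$ regret. Excitation of the action gaps alone permits $T^{3/4}$ regret with logarithmic dependence on the dimension, and for $\ell_1$-bounded weights no algorithm does better.

**Scope of the assumptions:** Our $\varepsilon$ is a best approximation error in the supremum norm. The $\varepsilon_0$ of Abbasi-Yadkori et al. (2019a) is a weighted error of the projected Bellman solution, so the two linear terms are not directly comparable. Our upper and lower bounds both impose B1 on $\Pi$ only. The lower bounds make no claim about the smaller class of MDPs in which every stationary policy has linear values.

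**Future work:** For $p=2$ under B2, we have only located the dimension-free exponent between $2/3$ and $3/4$. It would also be useful to adapt to unknown $m$, $\sigma$ and $W$, and to obtain Theorem 5.2 without storing past data.

## A. Proof of Lemma 5.1

### A.1. Bounding the potential

For $\bar p\ge2$, the function $\Phi$ is convex and differentiable, and satisfies

$$\Phi(y+y')\le\Phi(y)+\langle\nabla\Phi(y),y'\rangle+\tfrac{\bar p-1}2\|y'\|_{\bar p}^2$$

(see, e.g., Kakade et al., 2012). If $\bar p=p$, then $\|\phi_t\|_{\bar p}\le\sqrt2$. Otherwise $\|\phi_t\|_{\bar p}\le(d+1)^{1/\bar p}\le e$. In both cases $(\bar p-1)\|\phi_t\|_{\bar p}^2\le\ell$, and the choice of $\alpha_k$ gives

$$\Phi(y_k)\le\Phi(\tilde y_k)-\tfrac\ell2\alpha_k^2.$$

Write $\nabla\Phi(\tilde y_k)=(u_k,b_k)\in\mathbb R^d\times\mathbb R$. By convexity,

$$\Phi(\tilde y_k)\le\Phi(y_{k-1})+u_k^\top v/K.$$

Let $\mathcal G_k$ be generated by $t_1,\dots,t_{k-1}$ and the trajectory up to the state $x_{(k-1)m+1}$. The pair $(u_k,b_k)$ is $\mathcal G_k$-measurable, and $\ell\alpha_k=u_k^\top\psi_{t_k}+b_k$. A second moment is at least the variance, so coverage and the Markov property imply

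$$\frac{u_k^\top v}K\le\frac{\Gamma\ell}K\sqrt{\mathbf E[\alpha_k^2|\mathcal G_k]}\le\frac\ell4\mathbf E[\alpha_k^2|\mathcal G_k]+\frac{\ell\Gamma^2}{K^2}.$$

Combining the last three displays and summing, we get for every $k\le K$

$$\mathbf E\Phi(y_k)+\frac\ell4\sum_{j\le k}\mathbf E\alpha_j^2\le\frac{\ell\Gamma^2}K.$$

Since $\|y\|_p^2\le2\Phi(y)$, it follows that

$$\mathbf E\|y_k\|_p^2\le\rho^2,\qquad\sum_{k\le K}\mathbf E\alpha_k^2\le4\Gamma^2/K. \tag{5}$$

### A.2. Bounding the weights and the residual

Let $S_k=\sum_{j\le k}\alpha_j$. The last coordinate of $y_k$ is $-S_k$, so $\|S_k\|_{L^2}\le\rho$. For $t$ in the $k$th window, $Z_t\in\{S_{k-1},S_k\}$, and hence $\mathbf EZ_t^2\le2\rho^2$. By Jensen's inequality, $\mathbf E\bar Z^2\le2\rho^2$ as well.

The only jumps that can be nonzero are

$$D_{t_k}=\alpha_k,\qquad D_{n+1}=-\bar Z-S_K,\qquad D_{2n+1}=\bar Z.$$

By (5) and Cauchy–Schwarz, $\|\sum_k|\alpha_k|\|_{L^2}\le2\Gamma$. The $L^2$ norms of the last two jumps sum to at most $(1+2\sqrt2)\rho\le4\rho$. Finally, the first $d$ coordinates of $y_K$ equal $v-\sum_k\alpha_k\psi_{t_k}$, so

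$$\|v'\|_p\le\|y_K\|_p+|D_{n+1}|+|D_{2n+1}|.$$

This proves (3).

### A.3. Bounding the noise

We use a weighted form of the total variance argument (cf. Azar et al., 2013), and drop the subscript $\pi$. Let $\mathcal F_t$ be generated by all the sampling times and $z_1,\dots,z_t$. Then $Z_t$ is $\mathcal F_t$-measurable and $\mathbf E[\xi_t|\mathcal F_t]=0$. Since $|HQ-Q|\le1$, we have $(HQ)^2\ge Q^2-2B$. Therefore

$$\mathbf E[\xi_t^2|\mathcal F_t]\le\mathbf E[Q(z_{t+1})^2|\mathcal F_t]-Q(z_t)^2+2B.$$

By orthogonality of martingale increments and summation by parts,

$$\mathbf EM^2\le2B\sum_{t=1}^{2n}\mathbf EZ_t^2+\mathbf E\sum_{t=1}^{2n+1}(Z_{t-1}^2-Z_t^2)Q(z_t)^2\le8Bn\rho^2+2B^2\,\mathbf E\sum_t|Z_{t-1}||D_t|.$$

The second inequality uses $Z_{t-1}^2-Z_t^2\le2|Z_{t-1}||D_t|$. In the last sum, the sampling times contribute $\mathbf E\sum_k|S_{k-1}||\alpha_k|\le2\Gamma\rho$, by (5) and Cauchy–Schwarz. The other two jumps contribute at most $\mathbf E[S_K^2+|S_K\bar Z|+\bar Z^2]\le5\rho^2$. This is the first part of (4).

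### A.4. Bounding the target

Draw $z_0$ from any stationary distribution of $H$, and continue with $\pi$. Apply coverage conditionally on $(z_0,x_1)$ and take expectations. This gives

$$|v^\top w|\le\Gamma\,\|\psi(z_U)^\top w-Q(z_0)\|_{L^2}\le\Gamma\big(\varepsilon+\|Q(z_U)-Q(z_0)\|_{L^2}\big).$$

By stationarity and the bound $|Q-H^tQ|\le t$,

$$\mathbf E(Q(z_U)-Q(z_0))^2=2\,\mathbf E\big[Q(z_0)\big(Q(z_0)-Q(z_U)\big)\big]\le2Bm.$$

This completes the proof of (4). ∎

## B. Proof of Theorem 5.2

If $T<m^2W^3$, then $\sqrt m(WT)^{3/4}>T$ and the claim is trivial. Otherwise

$$W\le T,\qquad K\ge W^2,\qquad\sqrt{WT}\le\tau\le5\sqrt{WT}.$$

The claim is again trivial if $\tau>T$, so assume $\tau\le T$.

Apply Lemma 5.1 with $v=v(x,a)$, $\Gamma=\sigma^{-1/2}$ and $B=2W$. We have $|G_i(x,a)-v^\top w_{\pi_i}|\le2\varepsilon$. By (2) and (3), the bias of $\widehat G_i(x,a)$ is at most

$$5W\rho+\varepsilon(2\Gamma+4\rho+2)\le9W\rho+4\varepsilon/\sqrt\sigma=:b.$$

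For the second moment, note that $W\rho\le\sqrt{2\ell/\sigma}$ and $n\rho^2=2\ell m/\sigma$. By (4),

$$|v^\top w_{\pi_i}|\le3\sqrt{Wm/\sigma},\qquad\mathbf E_iM^2\le\frac{32W\ell m+16W\sqrt{2\ell}+80\ell}\sigma\le\frac{144\,\ell Wm}\sigma.$$

The other two terms on the right of (2) have total $L^2$ norm at most $9W\rho+2\Gamma\le15\sqrt{\ell/\sigma}$. Hence $\mathbf E_i\widehat G_i(x,a)^2\le s^2$, and Theorem 4.2 applies.

Since $\rho\le\sqrt{2\ell m/\sigma}\,(WT)^{-1/4}$, the two leading terms of that theorem satisfy

$$2Tb\le C\sqrt{\ell m/\sigma}\,(WT)^{3/4}+\frac{8\varepsilon T}{\sqrt\sigma},\qquad9s\sqrt{T\tau\Lambda}\le C\sqrt{\ell m\Lambda/\sigma}\,(WT)^{3/4}.$$

The remaining terms are at most $C(W\sqrt{T\Lambda}+\sqrt{WT})$. Because $W\le T$, this is at most $C\sqrt\Lambda\,(WT)^{3/4}$. ∎

## C. Proof of Theorem 5.3

We may assume that $\tau=N(2n+1)\le T$, since otherwise the claim is trivial. Under B3, every $v$ is $\|v\|_2/\sqrt\sigma$-covered, and our choice of $K$ gives $\rho\le\|v\|_2/10$. For one block and a unit query, (3) therefore gives

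$$\Big\|\sum_t|Z_t|\Big\|_{L^2}\le0.3n,\qquad\big\|\,\|v'\|_2\big\|_{L^2}\le\frac12,\qquad\Big\|\sum_t|D_t|\Big\|_{L^2}\le\frac{2.4}{\sqrt\sigma}. \tag{6}$$

**A stability bound.** Suppose that $\tilde Q=\tilde c-\tilde\lambda\mathbf 1+H_\pi\tilde Q$ for some $\pi\in\Pi$ and an arbitrary function $\tilde c$. Suppose also that $\|\tilde Q-\Psi\tilde w\|_\infty\le\tilde\varepsilon$. Identity (2) holds for these objects too. Take $v$ to be a unit vector in the direction of $\tilde w$, take expectations, and use (6). We obtain

$$\|\tilde w\|_2\le0.3n\|\tilde c\|_\infty+\tfrac12\|\tilde w\|_2+2.4\tilde\varepsilon/\sqrt\sigma,$$

and hence

$$\|\tilde w\|_2\le n\|\tilde c\|_\infty+5\tilde\varepsilon/\sqrt\sigma. \tag{7}$$

In particular $\|w_\pi\|_2\le2n$ for all $\pi\in\Pi$, and we may take $B=3n$.

**Estimation.** The query $v_{j-1}$ is determined before block $j$ begins. Applying (6) conditionally gives $\mathbf E_i\|v_j\|_2^2\le4^{-j}\|v\|_2^2$. When (2) is summed over the blocks, the residuals telescope. Therefore

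$$\|\mathbf E_i\widehat w_i-w_{\pi_i}\|_2\le2n/T+5\varepsilon/\sqrt\sigma.$$

Summing the first bound in (6) over the blocks gives $\mathbf E_i(v^\top\widehat w_i)^2\le n^2$ for unit $v$. Thus $\mathbf E_i\|\widehat w_i\|_2^2\le dn^2$.

By Hoeffding's lemma, the regret of exponential weights in each state is at most $(\log A)/\eta+\frac\eta2\sum_i\|\widehat w_i\|_2^2$. The first term in Lemma 4.1 therefore has expectation at most

$$\frac{\tau\log A}\eta+\frac{\eta Tdn^2}2+4n+\frac{12\varepsilon T}{\sqrt\sigma}.$$

**Policy switches.** As in Wei et al. (2021) and Lazić et al. (2021), we use the fact that the policies change slowly. Here (7) takes the place of mixing. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so

$$\max_x\|\pi_{i+1}(\cdot|x)-\pi_i(\cdot|x)\|_1\le\eta\|\widehat w_i\|_2.$$

The difference $Q_{i+1}-Q_i$ solves the Bellman equation of $\pi_{i+1}$ with cost $\tilde c=(H_{\pi_{i+1}}-H_{\pi_i})Q_i$, and $\|\tilde c\|_\infty\le B\eta\|\widehat w_i\|_2$. Applying (7) with $\tilde w=w_{\pi_{i+1}}-w_{\pi_i}$ and $\tilde\varepsilon=2\varepsilon$ gives

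$$\|V_{i+1}-V_i\|_\infty\le\|Q_{i+1}-Q_i\|_\infty+B\eta\|\widehat w_i\|_2\le(n+1)B\eta\|\widehat w_i\|_2+12\varepsilon/\sqrt\sigma.$$

We have $J\le2B+\sum_{i<E}\|V_{i+1}-V_i\|_\infty$ and $E(n+1)\le T$. Hence

$$\mathbf EJ\le6n+3\eta Tdn^2+12\varepsilon T/\sqrt\sigma.$$

Substituting these bounds and the value of $\eta$ into Lemma 4.1 yields

$$\mathbf E\mathfrak R_T\le5n\sqrt{dT\tau\log A}+24\varepsilon T/\sqrt\sigma+C\tau.$$

The theorem follows because $n\le Cm/\sigma$ and $\tau\le\min\{T,\,Cn\log T\}$. ∎

## D. Proof of Lemma 6.2

The vectors $v(x,a)$ do not depend on $x$. Hence $\Pi$ consists of the policies that draw actions from a fixed distribution.

**Part 1.** Let

$$Q=\frac{r-1/2}h+\frac\theta q\,\omega_j-\Delta\mathbb I\{a=j\}.$$

If $\pi$ plays $j$ with probability $\pi(j)$, then

$$H_\pi Q=\frac{(1-h)(r-1/2)}h+\theta\omega_j-\Delta\mathbb I\{a=j\}+\frac{\theta(1-q)}q\,\omega_j-\Delta\pi(j).$$

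The right side equals $Q-r+\frac12-\Delta\pi(j)$. Thus $Q$ solves the Bellman equation with $\lambda_\pi=\frac12-\Delta\pi(j)$. It differs from $f_0/(2h)+f_j$ by $(\theta/q-\beta)\omega_j$.

**Part 2.** Let $f=u_0f_0+\sum_{k\in[A]}u_kf_k$, and write $u=(u_1,\dots,u_A)$. For any state and any two actions,

$$(f(x,a)-f(x,a'))^2\le2\Delta^2\|u\|_2^2. \tag{8}$$

Fix an initial state and $\pi\in\Pi$. Let $\mathcal E$ be the event that $\omega$ is redrawn in one of the first $U-1$ transitions. The function $k\mapsto1-(1-q)^k$ is concave and vanishes at zero. Since $m\ge2$,

$$\Pr(\mathcal E)\ge\tfrac12\big(1-(1-q)^{m-1}\big)\ge\tfrac12(1-e^{-qm/2})\ge\tfrac16\min\{1,qm\}.$$

Condition on $U$, on the actions, and on the times at which each component is redrawn. Write $(r,\omega)$ for the state at time $U$. On $\mathcal E$, the vector $\omega$ is conditionally uniform. The bit $r$ is either fixed by the conditioning or, given $\omega$, takes each value with probability in $[1/4,3/4]$.

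By Bayes' rule, after we also condition on $r$, the law of $\omega$ dominates one third of the uniform distribution. Under this conditioning, $f(z_U)$ equals $\beta u^\top\omega$ plus a constant. Its conditional variance is therefore at least $\beta^2\|u\|_2^2/3$. By the law of total variance,

$$\mathrm{Var}_{\pi,x}(f)\ge\tfrac1{18}\beta^2\min\{1,qm\}\|u\|_2^2\ge2\sigma\Delta^2\|u\|_2^2.$$

Together with (8), this gives B2.

**Part 3.** Let $\mathcal M_0$ be the MDP in which $r$ is always redrawn with mean $1/2$, with the same features and costs. Let $\mathbf P^j$ and $\mathbf E^j$ refer to the learner's trajectory in $\mathcal M_j$, and let $N_j$ count its plays of action $j$. Choose $j\in[A]$ with $\mathbf E^0N_j\le T/A$.

For $|g|\le1/4$, the relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+g)$ is $-\frac12\log(1-4g^2)\le3g^2$. The chain rule and the convexity of relative entropy give

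$$\mathrm{KL}(\mathbf P^0\,\|\,\mathbf P^j)\le6h\big(T\theta^2+\Delta^2\mathbf E^0N_j\big)\le\tfrac18.$$

By Pinsker's inequality, $\mathbf E^jN_j\le T/A+T/4\le T/2$.

In $\mathcal M_j$, let $e_t$ be the learner's expected cost at time $t$ minus that of the policy that always plays $j$. The law of $\omega$ is the same under both, so $e_1=0$ and

$$e_{t+1}=(1-h)e_t+h\Delta\,\mathbf P^j(a_t\ne j).$$

In particular $e_t\le\Delta$ for all $t$. Summing the recursion gives

$$\mathbf E^j\mathfrak R_T=\sum_{t=1}^Te_t=\Delta\,(T-\mathbf E^jN_j)-\frac{e_{T+1}}h\ge\Delta\Big(\frac T2-\frac1h\Big)\ge\frac{\Delta T}4.\qquad∎$$
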